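\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\title{A Short Proof of Convexity for Congestion-Constrained Curbside Pricing with Linear Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dowling, Fiez, Ratliff and Zhang model each block-face of curbside parking as an Erlang loss queue whose occupancy is linear in its price. Their main theorem says that maximizing occupancy, subject to caps on the rates at which drivers are turned away, is a convex program. We prove this theorem by counting signs. After a denominator is cleared, the gap between the rejection--occupancy curve and any of its chords is a polynomial whose coefficients change sign at most twice. Descartes' rule of signs then puts the curve below the chord. The proof needs no derivative of the curve, no induction on the number of spaces and no estimate of the Erlang formula. It gives strict convexity of the constraints, and it also applies to queues with arbitrary positive state-dependent departure rates.
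\end{abstract}

\section{INTRODUCTION}

A driver who finds a block-face full keeps driving, and so adds to the traffic around it~\cite{shoup}. A city that lowers prices to fill its curbs therefore pays for the extra occupancy in congestion. Dowling, Fiez, Ratliff and Zhang~\cite{dfrz} turn this trade-off into a pricing problem, with an Erlang loss queue and a linear demand curve at each block-face. Their Theorem~1 states that the problem is convex.

The substance of that theorem is that the rate at which a block-face rejects drivers is a convex function of its occupancy. Both quantities are explicit functions of the arrival rate, but one is only an implicit function of the other, and the second derivative is unpleasant. This raises a question: \emph{can convexity be read directly from the two explicit formulas?} It can. This note offers the following.
\begin{enumerate}
\item \emph{Proof}: we prove the full theorem of~\cite{dfrz}, with strictly convex constraints, from the signs of the coefficients of one polynomial, displayed in~\eqref{eq:key}.
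\item \emph{Application}: we recover the classical concavity of the throughput of an Erlang loss queue. We also show that the pricing problem stays convex under state-dependent departure rates, where concavity of the throughput can fail.
\end{enumerate}

Section~\ref{sec:mot} explains what has to be proved and discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:network} recall the model, and Section~\ref{sec:opt} states the theorem. Section~\ref{sec:app} draws consequences and Section~\ref{sec:conc} concludes. The proofs of the lemma and the theorem are in the Appendix.

\section{Motivation}\label{sec:mot}

If each block-face has its own cap, monotonicity already shows that the feasible prices form a box. The claim of~\cite{dfrz} is stronger, namely that the constraint \emph{functions} are convex, and this is what we prove. The stronger form is the one needed to add constraints together, for instance to impose a single congestion budget on a district.

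\subsection{Related Work}

The argument in~\cite{dfrz} differentiates the arrival rate $y$ twice, implicitly, with respect to the mean number $x$ of parked cars. It uses the Gauss--Lucas theorem for the sign of $y'$. For the sign of $y''$ it uses an inequality $2/y'+1\ge x$, whose derivation is omitted.\footnote{As printed in the arXiv version, this inequality fails at high occupancy, and so does the weaker form $2/y'+2\ge x$ used there. With three spaces, unit service rate and $y=6$, one has $x=150/61>2.4$ and $1/y'=337/3721<0.1$. The theorem itself is correct.}

The theorem can also be deduced from older results on the Erlang loss queue. Harel~\cite{harel} proved that its throughput is jointly concave in the arrival and service rates, and Krishnan~\cite{krishnan} proved the equivalent convexity of its loss rate. See~\cite{ys,pacheco} for related second-order properties. Quoting these results would only move the difficulty, since they are equivalent to the convexity wanted here (see Section~\ref{sec:erlang} for the converse). Checking them by differentiation leads, in the notation below, to
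\[
r''(y)=\frac{\pi_k}{y}\,(\nu^2+\nu-\sigma^2),
\]
where $\nu$ and $\sigma^2$ are the mean and variance of the number of free spaces. One must then prove a variance bound for the truncated Poisson law. We avoid that step by comparing rejections with occupancy instead of with arrivals. In those coordinates the factorials in the Erlang formula matter only because they are positive.

Two ideas are borrowed. Dowling et al.\ use Descartes' rule to show that an occupancy determines an arrival rate. Our Lemma~\ref{lem:inv} is essentially their Lemma~2, and we reprove it by their method. Proving convexity by subtracting a line and counting sign changes is a standard device in the theory of total positivity~\cite{karlin}. Our contribution is the observation that this device applies to the rejection--occupancy curve through~\eqref{eq:key}. We know of no earlier proof along these lines, although we cite \cite{harel,krishnan,ys,pacheco} for their results only and have not examined their proofs.

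\section{Queueing Model}\label{sec:model}

\subsection{Model Setup}

We use the single-node model of~\cite{dfrz}. A block-face has $k\ge1$ spaces, and each parked car leaves at rate $\mu>0$. Drivers arrive at total rate $y>0$, which includes those rejected elsewhere. A driver who finds all $k$ spaces taken is rejected. The model treats the total arrival stream as Poisson. This approximation is part of the problem statement, and it is tested by simulation in~\cite{sim}.

\subsection{Stationary Distribution of a Single Queue}

Put $w_j=1/(j!\,\mu^j)$. The stationary probability that $j$ spaces are taken is
\begin{equation}\label{eq:pi}
\pi_j=\frac{w_jy^j}{S(y)}\quad(0\le j\le k),\qquad S(y)=\sum_{j=0}^k w_jy^j .
\end{equation}
The \emph{occupancy} $u$ is the mean fraction of spaces in use, and the \emph{rejection rate} is $r=y\pi_k$. Thus
\begin{equation}\label{eq:ur}
u(y)=\frac{1}{S(y)}\sum_{j=0}^k \frac jk\,w_jy^j,
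\qquad
r(y)=\frac{w_ky^{k+1}}{S(y)} .
\end{equation}
Summing $y\pi_{j-1}=j\mu\pi_j$ over $1\le j\le k$ gives Little's law,
\begin{equation}\label{eq:little}
y-r(y)=k\mu\,u(y).
\end{equation}
Hence $u=y(1-\pi_k)/(k\mu)$, which is the formula for occupancy in~\cite{dfrz}. Note that \eqref{eq:pi} and \eqref{eq:ur} make sense for any positive weights $w_0,\dots,w_k$.

\section{Network of Queues}\label{sec:network}

The rest of the network affects a block-face only through $y$, and $y$ is inferred from the occupancy. To justify this, and later to prove the theorem, we need one classical fact.

\medskip
\noindent\textbf{Descartes' rule of signs.} \emph{The number of positive roots of a nonzero real polynomial, counted with multiplicity, is at most the number of sign changes in its sequence of coefficients, zeros being skipped.}
\medskip

Its short textbook proof is recalled in Appendix~\ref{app:descartes}.

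\begin{lemma}\label{lem:inv}
For any positive weights $w_0,\dots,w_k$, the occupancy $u$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$.
\end{lemma}

See Appendix~\ref{app:inv} for the proof. For an occupancy level $v\in(0,1)$ we may now define
\[
f(v)=u^{-1}(v),\qquad h(v)=r(f(v)).
\]
These are the arrival rate needed to sustain occupancy $v$ and the rejection rate that results.

\section{Optimizing parking availability}\label{sec:opt}

Consider $m$ block-faces, the $i$th having parameters $k_i,\mu_i$ and functions $f_i,h_i$. As in~\cite{dfrz}, a price $p_i$ produces the occupancy and rejection rate
\[
\mathcal U_i(p_i)=1-\alpha_ip_i,\qquad g_i(p_i)=h_i\bigl(\mathcal U_i(p_i)\bigr).
\]
The price ranges over the interval $D_i=\{p:0<\mathcal U_i(p)<1\}$, which is nonempty exactly when $\alpha_i\ne0$. Given congestion caps $\bar x_i$, the pricing problem is
\begin{equation}\label{eq:opt}
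\begin{aligned}
&\underset{\boldsymbol p\in D_1\times\dots\times D_m}{\text{maximize}} && \mathcal U(\boldsymbol p)=\sum_{i=1}^m c_i\,\mathcal U_i(p_i)\\
&\text{subject to} && g_i(p_i)\le\bar x_i,\quad i=1,\dots,m.
\end{aligned}\tag{P-1}
\end{equation}
The way occupancies are aggregated is left implicit in~\cite{dfrz}. We allow any coefficients $c_i\ge0$, which covers total occupancy, average occupancy and the mean number of parked cars.

\begin{theorem}\label{thm:main}
For all integers $k_i\ge1$ and all real $\mu_i>0$, $\alpha_i\neq0$ and $\bar x_i$, problem~\eqref{eq:opt} is a convex program: its domain is convex, its objective is affine, and each $g_i$ is strictly convex on $D_i$. Moreover, $h_i$ and $f_i$ are strictly convex on $(0,1)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The idea is visible in~\eqref{eq:ur}. The numerator of an affine function of $u$ has at most one sign change, and the numerator of $r$ is a single term of higher degree. So no line meets the curve $(u,r)$ more than twice.

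\section{APPLICATION}\label{sec:app}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

\subsection{Erlang Throughput}\label{sec:erlang}

The function $u$ is the inverse of the increasing, strictly convex function $f$, so it is strictly concave. By~\eqref{eq:little}, the throughput $T=y-r$ is strictly concave in $y$. Moreover $T(y,\mu)=\mu\,T(y/\mu,1)$ is the perspective of a concave function, so it is jointly concave for $y,\mu>0$. Hence $r=y-T$ is jointly convex. These are the results of Harel and Krishnan quoted above.

\subsection{State-Dependent Departures}

Suppose that cars leave at an arbitrary total rate $d_j>0$ when $j\ge1$ spaces are taken. Then \eqref{eq:pi} and \eqref{eq:ur} hold with $w_0=1$ and $w_j=1/(d_1\cdots d_j)$. Proposition~\ref{prop:h} in the Appendix allows any positive weights. So $h_i$ and $g_i$ are still strictly convex, and \eqref{eq:opt} is still a convex program. We make no claim about convexity of $f_i$ in this setting.

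The throughput need not be concave here. For $k=2$, $d_1=2$ and $d_2=1$, it equals $(y^2+2y)/(y^2+y+2)$, which is $15/14$ at $y=3$ and tends to $1$ as $y\to\infty$. A positive concave function on $(0,\infty)$ would be nondecreasing.

\subsection{Nonlinear Demand}

Dowling et al.\ remark informally that a reasonable concave demand curve could replace the linear one. Here is a precise version. Let each $\mathcal U_i$ be concave and monotone on an interval, with values in $(0,1)$. Since $1/r(y)=\sum_j(w_j/w_k)\,y^{j-k-1}$ is decreasing, $h_i$ is increasing and $g_i$ is monotone. So \eqref{eq:opt} maximizes a concave function over a product of intervals.

The functions $g_i$ themselves need not then be convex. For $k=\mu=1$ we have $h(v)=v^2/(1-v)$, and the demand curve $(1-p^2)/2$ on $[0,1)$ gives $g''(0)=-3$.

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:conc}

\subsection{Conclusions}

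With linear demand, convexity of the pricing problem comes down to the fact that an arithmetic progression changes sign at most once. The rule of signs that recovers the arrival rate from the occupancy also determines the shape of the congestion curve.

\subsection{Future Works}

The proof relies on the form~\eqref{eq:pi} of the stationary distribution. It does not address the exact network, in which the streams of rejected drivers are not Poisson. It would be interesting to know whether a similar convexity holds there.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:inv}}\label{app:inv}

\begin{proof}
By~\eqref{eq:ur}, $u$ is continuous with values in $(0,1)$, and it tends to $0$ as $y\to0$ and to $1$ as $y\to\infty$. So it takes every value $v\in(0,1)$. It does so only once, by Descartes' rule, because the coefficients of
\begin{equation}\label{eq:level}
S(y)\,\bigl[u(y)-v\bigr]=\sum_{j=0}^k\Bigl(\frac jk-v\Bigr)w_jy^j
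\end{equation}
change sign once. A continuous bijection between intervals is monotone, and the limits show that $u$ is increasing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{prop}\label{prop:h}
For any positive weights $w_0,\dots,w_k$, the function $h$ is strictly convex on $(0,1)$.
\end{prop}

The theorem follows at once. The domain of~\eqref{eq:opt} is a product of intervals and the objective is affine. Each $g_i$ is $h_i$ composed with a nonconstant affine map, so it is strictly convex. By~\eqref{eq:little}, $f_i(v)=h_i(v)+k_i\mu_iv$, which is strictly convex too.

\begin{proof}[Proof of Proposition~\ref{prop:h}]
Fix $0<v_1<v_2<1$, and let $\ell$ be the affine function that agrees with $h$ at $v_1$ and $v_2$. We must show that $h<\ell$ on $(v_1,v_2)$. Since $\ell$ is affine, \eqref{eq:ur} gives
\begin{equation}\label{eq:key}
P(y):=S(y)\,\bigl[r(y)-\ell(u(y))\bigr]
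= w_ky^{k+1}-\sum_{j=0}^k \ell\Bigl(\frac jk\Bigr)w_jy^j .
\end{equation}
By the choice of $\ell$, this polynomial vanishes at $y_1=f(v_1)$ and $y_2=f(v_2)$, and $0<y_1<y_2$.

The numbers $\ell(0),\ell(1/k),\dots,\ell(1)$ form an arithmetic progression, so they change sign at most once. The leading term of $P$ adds at most one more sign change. By Descartes' rule, $y_1$ and $y_2$ are therefore the only positive roots of $P$, and both are simple. The leading coefficient is positive, so $P>0$ on $(y_2,\infty)$ and $P<0$ on $(y_1,y_2)$.

If $v_1<v<v_2$, then $y=f(v)$ lies in $(y_1,y_2)$, and so $h(v)-\ell(v)=P(y)/S(y)<0$.
\end{proof}

\noindent\emph{Remark.} The derivative statements in~\cite{dfrz} follow as well. The positive root of~\eqref{eq:level} is simple, so $u'>0$. Hence $f$ is smooth with $f'>0$, and convexity gives $f''\ge0$. If zero occupancy is to be allowed, set $f(0)=h(0)=0$. Both functions are then continuous, and hence convex, on $[0,1)$.

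\subsection{Proof of Descartes' Rule}\label{app:descartes}

For completeness we recall the standard argument, which goes back to Laguerre (see~\cite[Part~V]{ps}).

\begin{proof}
Let $Q(y)=\sum_j a_jy^j$ have $s$ sign changes and $n$ positive roots, counted with multiplicity. If $s=0$, then $n=0$. Otherwise choose a non-integer $t$ between the indices of two consecutive nonzero coefficients of opposite sign. The polynomial
\[
y^{t+1}\bigl(y^{-t}Q(y)\bigr)'=\sum_j (j-t)\,a_jy^j
\]
has $s-1$ sign changes. By Rolle's theorem it has at least $n-1$ positive roots, counted with multiplicity. Induction on $s$ gives $n-1\le s-1$.
\end{proof}

\end{document}
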